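\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\softmax}{softmax}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{Half the Rank Comes Back: the Exact Limits of Attention\\ against Rank Collapse in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stack of attention layers with Gaussian value matrices, the stable rank of the token covariance decays with depth even if every attention matrix is the identity. Nait Saada, Naderi and Tanner take this as evidence that changing the attention can only delay rank collapse in depth. We determine what the best attention can do. For $T$ orthonormal tokens of dimension $d$, we optimise over all non-negative attention matrices, which may be tuned to the input and to the value matrices. For $d=T$ the answers are as follows. (i) Below depth $\log_2T$, the identity is optimal up to a factor $1+o(1)$. (ii) Beyond that depth the rank comes back: the optimum at depth $\ell$ is $T(1-T^{1/\ell}/2)+o(T)$. (iii) For fixed $T$ and $\ell\to\infty$, the optimum converges in law to $1+\mathrm{Binomial}(T-1,1/2)$. (iv) The largest stable rank that one network can keep through polynomially many layers is $(1+o(1))T/(e^2\log_2T)$. Ordinary softmax attention achieves all four values. The obstruction is the spectral gap of non-negative matrices: once the gap is removed, the optimum in (iv) is $T-1$.
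\end{abstract}

\section{Introduction}

Self-attention \cite{VSP} mixes tokens through a non-negative matrix, and deep stacks of attention layers tend to align all tokens with one direction. Nait Saada, Naderi and Tanner \cite{NNT} distinguish two causes of this rank collapse. Collapse \emph{in width} comes from the gap between the two largest singular values of the attention matrix, and they cure it by subtracting uniform attention. Collapse \emph{in depth} comes from multiplying random matrices. In their Section~4 they argue that no modification of the attention can prevent it. Their evidence is that it occurs even with identity attention, which has full stable rank and no gap.

This paper asks whether the identity really is the best case. We keep their model, with orthonormal input and Gaussian value matrices, and choose the attention matrices optimally. The optimum bounds every non-negative attention design, and also everything that training the queries and keys can achieve while the values stay at initialisation. It turns out not to be monotone in depth. Up to an explicit logarithmic depth, the identity is optimal, including the leading constant. Past that depth, softmax attention can restore a stable rank linear in the context length $T$, and eventually reaches $T/2$. A single network can avoid collapse through polynomially many layers, and the level it can sustain is exactly the level at the critical depth.

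Here is an informal account, for embedding dimension $d=T$. Undoing the distortion caused by the value matrices calls for a dense matrix with entries of both signs. To make it non-negative one adds a positive rank-one matrix $\one v^\top$, whose norm is about $\sqrt T$ times larger. This is the spectral gap. It is harmless only if the value matrices damp the direction $v$ by a factor $\sqrt T$. A positive vector can be orthogonal to about half of a random basis, and no more. The best available damping is therefore the \emph{median} singular value of the product of the value matrices, about $2^{-\ell/2}$ after $\ell$ layers. The two effects balance at $\ell=\log_2T$.

\subsection{Related work}

Collapse in depth is proved in \cite{DCL} for small weights, studied in \cite{NAB} for uniform attention, and proved in \cite{WAW} for masked attention with bounded queries and keys. Since \cite{NNT}, the spectrum of one randomly initialised attention layer has been described in the bulk \cite{HCK,HK} and at the edge \cite{Jer}, and \cite{LY} analyse a diagonal surrogate for trained scores. These results constrain the size or the law of the scores. Our upper bounds use only the sign of the attention matrix.

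The constructions against collapse in \cite{WAW,SLLM} choose the value matrices. Closest in spirit to ours is \cite{HMZ}, which designs non-negative attention matrices to control the token covariance, in a regime where the value matrices preserve it. Here the value matrices distort the covariance and the attention has to repair it. We know of no earlier determination of the optimal stable rank in this setting, nor of its recovery with depth. Subtracting uniform attention is due to \cite{AGW,NNT}.

Our geometric tools are Wendel's formula \cite{Wen}, Gordon's inequalities \cite{G85,G88} and Kashin's splitting \cite{Kas}. Lemma~\ref{lem:bulk} is a variant of results in \cite{New,HP}. Lemma~\ref{lem:edge} extends the edge limit in \cite{NN} to logarithmically many factors. It applies Gaussian comparison layer by layer, an idea used for random features in \cite{BPH}.

\subsection{Organisation of the paper}

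Section~\ref{sec:one} finds the optimal stable rank at a given depth. Section~\ref{sec:all} treats all layers of one network at once, with and without the gap. Section~\ref{sec:further} discusses what the constructions need and what remains open. All proofs are in the Appendix.

\section{The best attention at a given depth}\label{sec:one}

\subsection{Spectra of products of value matrices}

Let $X_0\in\R^{T\times d}$ satisfy $X_0X_0^\top=I$, and let the value matrices $W_1,W_2,\ldots\in\R^{d\times d}$ have independent $\mathcal N(0,1)$ entries. Following \cite{NNT}, we study
\begin{equation}\label{eq:model}
X_\ell=A_\ell X_{\ell-1}W_\ell,\qquad \Sigma_\ell=X_\ell X_\ell^\top,\qquad \sr(\Sigma_\ell)=\|\Sigma_\ell\|_F^2/\|\Sigma_\ell\|^2,
\end{equation}
with $\sr(0)=0$. Unless stated otherwise, $T\to\infty$ while $\gamma=T/d$ stays in a fixed interval $[\gamma_0,1]$ with $\gamma_0>0$. An event has \emph{overwhelming probability} (w.o.p.) if it fails with probability $O(T^{-D})$ for every $D$. A statement containing $o(1)$ holds w.o.p.\ if it does so for every fixed tolerance.

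Put $Y_\ell=d^{-\ell/2}X_0W_1\cdots W_\ell$ and $K_\ell=Y_\ell Y_\ell^\top$. Up to scale, $K_\ell$ is the covariance under identity attention. In general,
\[
\Sigma_\ell=d^\ell PK_\ell P^\top,\qquad P=A_\ell\cdots A_1 .
\]
The limiting spectrum of $K_\ell$ has mean $1$, second moment $1+\gamma\ell$ and right edge $b_\ell$, so its stable rank per token is $\rho_\ell$, where
\begin{equation}\label{eq:b}
b_\ell=\min_{w>0}\Big(1+\frac1w\Big)(1+\gamma w)^\ell,\qquad \rho_\ell=\frac{1+\gamma\ell}{b_\ell^2}.
\end{equation}
Taking $w=1/(\gamma\ell)$ gives $b_\ell\le e(1+\gamma\ell)$. Minimising $(1+\gamma w)^\ell/w$ gives $b_\ell\ge\gamma\ell(1+\frac1{\ell-1})^{\ell-1}$ for $\ell\ge2$. Hence $\rho_\ell T\sim d/(e^2\ell)$ as $\ell\to\infty$.

\subsection{Optimising over attention}

\begin{definition}[Optimal stable rank]\label{def:R}
Given $X_0$ and all the value matrices, let
\[
R_\ell=\sup\ \sr(\Sigma_\ell),\qquad B_L=\sup\ \min_{1\le\ell\le L}\sr(\Sigma_\ell).
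\]
The suprema run over either of two classes:
\begin{enumerate}
\item[(a)] all sequences of entrywise non-negative matrices $A_1,A_2,\ldots$;
\item[(b)] all query and key weights in $A_\ell=\softmax\big(X_{\ell-1}W^Q_\ell(X_{\ell-1}W^K_\ell)^\top/\sqrt{d_{qk}}\big)$, where $d_{qk}\ge T$.
\end{enumerate}
\end{definition}

Theorems~\ref{thm:id}--\ref{thm:all} hold for both classes: we prove upper bounds for (a) and lower bounds for (b). Class (a) contains sigmoid, ReLU and Sinkhorn attention, with any mask and any head dimension. It also absorbs the rescaling of each token to unit length.

\begin{remark}[Stochastic matrices suffice]
The suprema over (b) equal those over row-stochastic matrices. Indeed, as observed in \cite{BYR}, every positive stochastic $A$ is realised on an input $X$ of full row rank. Take $W^K=X^+$ and $W^Q=\sqrt{d_{qk}}\,X^+\log A$, padded with zeros, where $X^+$ is the pseudo-inverse and the logarithm is entrywise. Positive invertible stochastic matrices preserve full row rank and are dense among stochastic matrices, on which $\sr(\Sigma_\ell)$ is continuous.
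\end{remark}

\subsection{Identity attention and the critical depth}

Define the \emph{critical depth} $\ell_c$ by $(1-\gamma/2)^{\ell_c}=1/T$. For $\gamma=1$ it is $\log_2T$.

\begin{theorem}[The identity is optimal below the critical depth]\label{thm:id}
Fix $\varepsilon\in(0,1)$. Uniformly in $1\le\ell\le(1-\varepsilon)\ell_c$, with overwhelming probability,
\[
R_\ell=(1+o(1))\sr(K_\ell)=(1+o(1))\,\rho_\ell T .
\]
\end{theorem}

In this range the intuition of \cite{NNT} holds in a strong form. Even with full knowledge of the value matrices, the $\ell T^2$ attention entries cannot improve the leading constant.

\subsection{Rank recovery \emph{in depth}}

\begin{theorem}[Rank recovery]\label{thm:rec}
Let $\ell_0(T)\to\infty$. Uniformly in $\ell\ge\ell_0$, with overwhelming probability,
\[
R_\ell=\Big(d-\big(d-\tfrac T2\big)T^{1/\ell}\Big)_++o(T).
\]
\end{theorem}

The main term is positive exactly when $\ell>\ell_c$, and it increases to $T/2$. For $\gamma=1$ and $\ell\sim\alpha\log_2T$ with $\alpha>1$, we get $R_\ell/T\to1-2^{1/\alpha-1}$, while $\sr(K_\ell)/T\to0$. So the range in Theorem~\ref{thm:id} is sharp. The construction changes only the last attention matrix.

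At infinite depth there is an exact answer in every dimension.

\begin{theorem}[Exact law at infinite depth]\label{thm:law}
Fix $T\le d$. As $\ell\to\infty$, $\sr(K_\ell)\to1$ in probability, whereas $R_\ell$ converges in distribution to $1+\mathrm{Binomial}(T-1,\tfrac12)$.
\end{theorem}

\section{The interplay between positivity and depth}\label{sec:all}

\subsection{One network for all depths}

Theorem~\ref{thm:rec} uses a different network for each depth. A single network has to pass through the critical depth, and afterwards it has to undo the distortion again and again. It can do so without further loss.

\begin{theorem}[The highest sustainable stable rank]\label{thm:all}
Let $\ell_c\le L\le T^{O(1)}$. With overwhelming probability,
\[
B_L=(1+o(1))\frac{d}{e^2\ell_c}=(1+o(1))\,\frac{\log\frac{2}{2-\gamma}}{e^2\gamma}\cdot\frac{T}{\log T}.
\]
\end{theorem}

The answer does not depend on $L$. Queries and keys alone can therefore stop the collapse, without skip connections or normalisation. On the other hand, no non-negative attention keeps the stable rank linear in $T$ at every layer.

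\subsection{Removing the gap}

The modified layer of \cite{NNT} uses $A_\ell^\perp=A_\ell-\one\one^\top/T$ in place of $A_\ell$. Let $B_L^\perp$ be defined like $B_L$, over class (b), for this modified network.

\begin{proposition}[No bottleneck without the gap]\label{prop:perp}
For all $2\le T\le d$ and $L\ge1$, almost surely, $B_L^\perp=T-1$.
\end{proposition}

With Theorem~\ref{thm:all}, this separates the two architectures by a factor of order $\log T$ when both have optimal queries and keys. The benefit of removing the gap is thus not confined to random attention.

\section{Further insights}\label{sec:further}

\paragraph{Looking ahead.} In the network of Theorem~\ref{thm:all}, one vector in one attention matrix depends on the value matrices of later layers. If the rows of the attention need not sum to one, this can be avoided.

\begin{proposition}[Recovery without looking ahead]\label{prop:online}
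Fix $\varepsilon>0$ and let $L\le T^{O(1)}$. There are non-negative matrices $A_\ell$, depending only on $X_0,W_1,\ldots,W_\ell$ and equal to $I$ for $\ell<(1+\varepsilon)\ell_c$, such that w.o.p.\ $\sr(\Sigma_\ell)\ge cT$ for all $(1+\varepsilon)\ell_c\le\ell\le L$. Here $c=c(\varepsilon,\gamma_0)>0$.
\end{proposition}

\paragraph{Future avenues.} Our constructions are tuned to one input and rely on precise cancellations. They show that the upper bounds are sharp, and are not proposed as initialisation schemes. We do not know whether softmax attention can reach the constant of Theorem~\ref{thm:all} without looking ahead. In the window $\ell=(1+o(1))\ell_c$, our upper bound is only $R_\ell=o(T)$. Multiple heads, feed-forward blocks and skip connections around the value matrix lie outside model~\eqref{eq:model}.

\section{Conclusion}

We determined how much stable rank non-negative attention can preserve against Gaussian value matrices. The identity is optimal until the value matrices are able to hide the spectral gap. After that, up to half of the rank can be recovered, and the level at the transition can be sustained through polynomially many layers. The gap, introduced in \cite{NNT} to explain collapse in width, therefore also sets the limit on what attention can do about collapse in depth.

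\appendix
\section{Appendix}

\begin{itemize}
\item Section~\ref{sec:proofs} proves the theorems and propositions.
\item Section~\ref{sec:lemmas} states and proves the lemmas they use.
\end{itemize}

We write $\tau=\tr/T$ and drop the index $\ell$ when it is fixed. Let $\lambda_1\ge\dots\ge\lambda_T>0$ be the eigenvalues of $K$, with eigenvectors $U=(u_1,\dots,u_T)$. Since $X_0W_1$ is standard Gaussian, we may take $U$ Haar distributed and independent of the eigenvalues. The positive constants $c,C$ may depend on $\gamma_0$ and on fixed parameters such as $\varepsilon,\delta,\eta$, but never on $T$ or $\ell$.

Call $P$ \emph{admissible} if it is entrywise non-negative and $\|PY\|=1$. By scale invariance, upper bounds are needed only for admissible $P$. For these,
\begin{equation}\label{eq:trace}
\sr(PKP^\top)=\tr\big((PKP^\top)^2\big)\le\sum_i\lambda_i\|Pu_i\|^2,\qquad \lambda_i\|Pu_i\|^2\le1 .
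\end{equation}
A \emph{centred frame} is a matrix $F$ with $T$ rows, $F^\top F=I$ and $F^\top\one=0$. If $Z=\one x^\top+FH$, then $Z^\top Z=Txx^\top+H^\top H$. Therefore
\begin{equation}\label{eq:offset}
\sr(ZZ^\top)\ge\sr(HH^\top)\big(1+T\|x\|^2/\|H\|^2\big)^{-2}.
\end{equation}
Finally, we put $\kappa=1/(\sqrt T\log T)$.

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Lemma~\ref{lem:edge} gives $R_\ell\ge\sr(K)=(1+o(1))\rho_\ell T$. For the upper bound, divide $K$ by $\tau(K)=1+O(T^{-1/4})$. This affects neither stable ranks nor the estimates in the lemmas, so we assume $\tau(K)=1$. Write $b=b_\ell$ and $m=\tau(K^2)=1+\gamma\ell+o(1)$.

Fix a small $\eta>0$, and let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue above $(1-\eta)b$. By Lemma~\ref{lem:edge}, w.o.p.\ these eigenvalues are at most $(1+\eta)b$, and $\tau(\Pi)\ge c/\log T$.

\emph{Step 1: admissible matrices are nearly sparse.} Put $s=\varepsilon/5$ and $a=s/50$. We have $(1-\gamma/2)^\ell\ge T^{-1+\varepsilon}$ and $\ell=O(\log T)$. Apply Lemmas~\ref{lem:bulk} and~\ref{lem:pos} with small enough parameters. They show that w.o.p.\ every admissible $P$ lies in the deterministic set
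\[
\mathcal P=\Big\{P:\ \|P\|_F^2\le T^{1+a},\ \ \sum_i\|P_{i\cdot}\|_1^2\le T^{2-4s}\Big\}.
\]
Deleting all but the $h$ largest entries of a vector $x$ changes it by at most $\|x\|_1/\sqrt h$ in Euclidean norm. Do this in each row with $h=\lceil T^{1-2s}\rceil$, then round to multiples of $1/T$. This gives a net for $\mathcal P$ of Frobenius radius $2T^{1/2-s}$ and cardinality $\exp(O(T^{2-2s}\log T))$.

Let $\bar P$ be $P$ with its singular values clipped at $T^a$, and put
\[
Q=\bar P^\top\bar P,\qquad M=K^{1/2}QK^{1/2}.
\]
For $P\in\mathcal P$, the matrix $P^\top P-Q$ is positive semidefinite of rank at most $T^{1-a}$. So for admissible $P$ we have $0\preceq M\preceq I$ and, by interlacing,
\begin{equation}\label{eq:clip}
\sr(PKP^\top)\le T\tau(M^2)+T^{1-a}.
\end{equation}

\emph{Step 2: uniform freeness.} Let $q_1=\tau(Q)$, $q_2=\tau((Q-q_1I)^2)$ and $q_3=\tau((Q-q_1I)^3)$. Define
\[
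\mu_1(\lambda)=q_1\lambda,\qquad \mu_2(\lambda)=q_1^2\lambda^2+q_2\lambda,\qquad
\mu_3(\lambda)=q_1^3\lambda^3+2q_1q_2\lambda^2+(q_1q_2m+q_3)\lambda .
\]
If $Q$ and $K$ were free, we would have $\tau(g(K)M^j)=\tau(g(K)\mu_j(K))$ for $j\le3$ and every $g$. To see this, expand $Q=q_1I+Q_0$. Under freeness, the conditional expectations given $K$ of $Q_0$, $Q_0K^iQ_0$ and $Q_0KQ_0KQ_0$ are $0$, $q_2\tau(K^i)$ and $q_3$.

We claim that w.o.p., for all $P\in\mathcal P$ and $j\le3$,
\begin{equation}\label{eq:free}
\tau(\Pi M^j)=\tau(\Pi\mu_j(K))+O(T^{-s/2}),\qquad \tau(M^2)=q_1^2m+q_2+O(T^{-s/2}).
\end{equation}
Condition on the eigenvalues of $K$. For one $P$, Lemma~\ref{lem:free} with $\beta=T^{2a}$ bounds the failure probability by $C\exp(-cT^{2-s-24a})$. As $24a<s$, a union bound covers the net. The map $P\mapsto\bar P$ is the Frobenius projection onto a convex set, hence $1$-Lipschitz. So moving to the nearest net point changes each side of \eqref{eq:free} by $O(T^{11a-s})$. This proves the claim.

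\emph{Step 3: three moments at the edge.} Let $P$ be admissible, so that $q_1>0$. The inequality $\tau(Q)\tau(Q^3)\ge\tau(Q^2)^2$ says that $q_3\ge q_2^2/q_1-q_1q_2$. Since $m\ge1$, every $\mu_j$ therefore has non-negative coefficients. Put
\[
t=q_1b,\qquad y=q_2b,\qquad \alpha_0=(m-1)/b,\qquad \alpha_1=m/b .
\]
Then $0\le\alpha_0\le\alpha_1\le1+\eta$, because $m\le\lambda_1$. Also
\[
\mu_1(b)=t,\qquad \mu_2(b)=t^2+y,\qquad \mu_3(b)\ge z:=t^3+(2+\alpha_0)ty+y^2/t .
\]
The numbers $\nu_j=\tau(\Pi M^j)/\tau(\Pi)$ are the moments of a probability measure on $[0,1]$. By \eqref{eq:free}, $\nu_j=(1+O(\eta))\mu_j(b)+o(1)$. Hence $\mu_j(b)=\nu_j+O(\eta)$, and $t,y,z\le1+O(\eta)$. Here and below, the constants in $O(\eta)$ and $O(\sqrt\eta)$ are absolute.

Cauchy--Schwarz with the weight $1-x$ gives $(\nu_1-\nu_2)^2\le(1-\nu_1)(\nu_2-\nu_3)$. Substituting,
\[
-O(\eta)\le(1-t)(t^2+y-z)-(t-t^2-y)^2=y\Big[(1-t)(1-\alpha_0t)-\frac yt\Big].
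\]
Multiply by $t$ and solve for $y$, noting that $t(1-t)(1-\alpha_0t)\ge-O(\eta)$. This gives
\[
y\le t(1-t)(1-\alpha_0t)+O(\sqrt\eta).
\]
By \eqref{eq:free}, $b\,\tau(M^2)=\alpha_1t^2+y+o(1)$. Therefore
\begin{equation}\label{eq:deficit}
\alpha_1-b\,\tau(M^2)\ge(1-t)\big[t(2\alpha_1+\alpha_0-1)+(1-t)(\alpha_1-\alpha_0t)\big]-O(\sqrt\eta).
\end{equation}

It remains to show that $2\alpha_1+\alpha_0\ge1-o(1)$, which follows from $b\le2+3\gamma\ell$. Let $u\in(0,1)$ solve $u^2/(1-u)=\gamma\ell$, and take $w=(1-u)/u$ in \eqref{eq:b}. Then $b\le e^u/(1-u)$, and
\[
e^u\le1+u+\tfrac34u^2=2(1-u)+3u^2-\big(1-\tfrac32u\big)^2 .
\]
Dividing by $1-u$ gives $b\le2+3\gamma\ell$.

So the right side of \eqref{eq:deficit} is at least $-O(\sqrt\eta)$ for all $0<t\le1+O(\eta)$. Moreover $\alpha_1\ge\frac13-o(1)$. Thus $\tau(M^2)\le(1+O(\sqrt\eta))\,m/b^2$. Since $\rho_\ell\ge c/\log T$ and $\eta$ is arbitrary, \eqref{eq:clip} completes the proof.
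\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Let $k_*\in[0,T/2]$ be the claimed main term, so that
\[
d-k_*=\min\{d,\ (d-T/2)T^{1/\ell}\}.
\]
Fix $\eta\in(0,1/4)$, and let $\delta$ be sufficiently small in terms of $\eta$ and $\gamma_0$.

\emph{Upper bound.} Let $k=\lceil k_*+\eta T\rceil$, and take $n,n'$ from Lemma~\ref{lem:pos}. Then $d-k\le(1-\eta\gamma)(d-k_*)$. By Lemma~\ref{lem:bulk}, w.o.p.
\[
\lambda_k/\lambda_{n'}\le e^{-c\ell},\qquad \lambda_k/\lambda_n\le Te^{-c\ell}.
\]
By \eqref{eq:trace} and Lemma~\ref{lem:pos}, every admissible $P$ has
\[
\sr(PKP^\top)\le k+\lambda_k\|P\|_F^2\le k+CTe^{-c\ell}.
\]

\emph{Lower bound.} We may assume $k_*\ge2\eta T$, which forces $\ell>\ell_c$. Let $k=\lfloor k_*-\eta T\rfloor$ and $r=\lfloor(\frac12-\delta)T\rfloor$. Now $d-k\ge(1+\eta\gamma)(d-T/2)T^{1/\ell}$. So Lemma~\ref{lem:bulk} gives $\lambda_k\ge Te^{c\ell}\lambda_r$ w.o.p. Since $\ell>\ell_c$, this implies $\lambda_r=o(\kappa^2\lambda_k)$.

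Lemma~\ref{lem:sub}(b) gives a probability vector $v\perp u_1,\dots,u_r$ with entries at least $c/T$ and with $T\|Y^\top v\|^2\le C\lambda_r$. Let $V$ be a centred frame with $k-1$ columns in $\spn(u_1,\dots,u_k)$, and put
\[
\Gamma=\sqrt{\lambda_k}\,(V^\top KV)^{-1/2}V^\top .
\]
Then $\Gamma\one=0$, $\|\Gamma\|\le1$ and $\Gamma K\Gamma^\top=\lambda_kI_{k-1}$. By Lemma~\ref{lem:stoch}, $P=\one v^\top+\kappa F\Gamma$ is stochastic for some centred frame $F$. Take $A_\ell=P$, and the identity in all earlier layers. Then \eqref{eq:offset} with $H=\kappa\Gamma Y$ gives $\sr(\Sigma_\ell)\ge(1-o(1))(k-1)$. As $\eta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By Lemma~\ref{lem:bulk}, all ratios $\lambda_{k+1}/\lambda_k$ tend to $0$ in probability. Hence $\sr(K_\ell)\to1$.

Let $V_k=\spn(u_{k+1},\dots,u_T)$. Let $N\in\{1,\dots,T\}$ be the least $k$ for which $V_k$ contains no non-zero non-negative vector. The space $V_k$ is distributed as the kernel of a $k\times T$ Gaussian matrix. So $\Prob(N\le k)$ is the probability that the convex hull of $T$ Gaussian points in $\R^k$ misses the origin. By \cite{Wen}, this is $2^{1-T}\sum_{j<k}\binom{T-1}{j}$. Thus $N-1$ is $\mathrm{Binomial}(T-1,\frac12)$.

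Since $U$ is independent of the eigenvalues, it suffices to fix $U$ with all minors non-zero, and to show that the optimum tends to $N$ as the ratios tend to $0$.

\emph{Upper bound.} By compactness, $\dist(x,V_N)\ge c_U\|x\|$ for all $x\ge0$, with $c_U>0$. As in the proof of Lemma~\ref{lem:pos}, an admissible $P$ has $\|P\|^2\le1/(c_U^2\lambda_N)$. Then \eqref{eq:trace} gives $\sr(PKP^\top)\le N+o(1)$, uniformly in $P$.

\emph{Lower bound.} The case $N=1$ is trivial, so let $N\ge2$. The space $V_{N-1}$ contains a non-zero $x\ge0$. We claim that it contains a strictly positive vector. Otherwise, by separation, $V_{N-1}^\perp$ contains a non-zero $x'\ge0$, which must vanish on the support of $x$. As the minors of $U$ are non-zero, $x$ has at least $N$ non-zero entries, while $x'$ has at most $N-2$ zeros. This is a contradiction.

So let $v\in V_{N-1}$ be a strictly positive probability vector, and put $\sigma=\|Y^\top v\|\le\sqrt{\lambda_N}$. Let $\Gamma$ have the rows
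\[
\sigma\sqrt{T/\lambda_i}\,\big(u_i-(\one^\top u_i)v\big)^\top,\qquad i<N .
\]
Then $\Gamma\one=0$ and $\Gamma\to0$. So for a fixed centred frame $F$, the matrix $P=\one v^\top+F\Gamma$ is eventually stochastic. We have $PY=\sigma\sqrt T\,(\one/\sqrt T,\ F)\,H$, where $H$ has the rows $v^\top Y/\sigma$ and $u_i^\top Y/\sqrt{\lambda_i}+o(1)$ for $i<N$. These $N$ rows are orthonormal up to $o(1)$. Hence $\sr(PKP^\top)\to N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix $\varepsilon\in(0,1)$. Theorem~\ref{thm:id} at $\ell=\lfloor(1-\varepsilon)\ell_c\rfloor$ gives $B_L\le(1+o(1))d/(e^2\ell)$. For the lower bound, fix a small $\delta<\gamma_0/4$ and put
\[
p=\lceil(1+\varepsilon)\ell_c\rceil,\qquad k=\lfloor\delta^2T\rfloor,\qquad\omega=(1-2\delta)^p .
\]
We will whiten $k$ directions once every $p$ layers.

\emph{The signal.} Fix a centred frame $F_0$ with $k$ columns, and let $H_0=F_0^\top X_0$. For $j\ge0$ and $0\le i\le p$, define
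\[
Z_{j,i}=d^{-i/2}H_jW_{jp+1}\cdots W_{jp+i},\qquad S_j=(Z_{j,p}Z_{j,p}^\top)^{-1/2},\qquad H_{j+1}=S_jZ_{j,p}.
\]
Each $H_j$ has orthonormal rows and is independent of the later value matrices. Apply Lemma~\ref{lem:edge} with $k$ tokens, together with $b_i\le e(1+ik/d)$. W.o.p., for all $j\le L/p$ and $i\le p$,
\begin{equation}\label{eq:block}
\|Z_{j,i}\|\ge\frac12,\qquad \sr(Z_{j,i}Z_{j,i}^\top)\ge\frac{(1-o(1))\,k}{e^2(1+pk/d)}=(1-o(1))\frac{d}{e^2p}.
\end{equation}
In the same way, $\sr(K_\ell)\ge(1-o(1))d/(e^2p)$ for $\ell<p$.

Each value matrix acts on the current row space as a standard Gaussian $k\times d$ matrix. The least singular value of such a matrix is at least $\sqrt d-\sqrt k-x$ with probability at least $1-e^{-x^2/2}$ \cite{DS}. Taking $x=\delta\sqrt d$, we get $\|S_j\|\le1/\omega$ for all $j\le L/p$, w.o.p.

\emph{The attention.} Take $v$ from Lemma~\ref{lem:slow}. Put $v^{(1)}=v$, and $v^{(j)}=\one/T$ for $j\ge2$. Let $A_\ell=I$ unless $p$ divides $\ell$. By Lemma~\ref{lem:stoch}, we can choose centred frames $F_1,F_2,\dots$ in turn so that
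\[
A_{jp}=\one(v^{(j)})^\top+\kappa\omega F_jS_{j-1}F_{j-1}^\top
\]
is stochastic. For $\ell<p$ we have $\Sigma_\ell=d^\ell K_\ell$. For $\ell=jp+i$ with $j\ge1$ and $0\le i<p$, we have
\[
d^{-\ell/2}X_\ell=\one v^\top Y_\ell+(\kappa\omega)^jF_jZ_{j,i}.
\]
For $j=1$ this follows from $F_0^\top Y_p=Z_{0,p}$. For $j\ge2$ it follows by induction from $A_{jp}\one=\one$ and $\one^\top F_{j-1}=0$.

By Lemma~\ref{lem:slow}, if $\delta$ is small enough in terms of $\varepsilon$ and $\gamma_0$,
\[
\frac{T\|Y_\ell^\top v\|^2}{(\kappa\omega)^{2j}}\le C\bigg[T\log^2T\,\Big(\frac{1-\gamma/2+2\delta}{(1-2\delta)^2}\Big)^{p}\bigg]^j\le CT^{-\varepsilon j/2}.
\]
So \eqref{eq:offset} and \eqref{eq:block} give $\sr(\Sigma_\ell)\ge(1-o(1))d/(e^2p)$ for all $\ell\le L$. As $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:perp}]
Since $A^\perp_\ell\one=0$, the rank is at most $T-1$. For the converse, let $F$ be a centred frame with $T-1$ columns. Suppose that the input $X$ of layer $\ell$ is such that $\bar X=F^\top X$ has full row rank. This holds for $X_0$.

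Put $Z=\bar XW_\ell$. Choose an invertible $N$ so that $V=X\bar X^+N$ has orthonormal columns. Take
\[
W^Q=\xi\sqrt{d_{qk}}\,\bar X^+N,\qquad W^K=\bar X^+(ZZ^\top)^{-1/2}.
\]
As $\xi\to0$, we have $\softmax(\xi S)=\one\one^\top/T+\xi SFF^\top/T+O(\xi^2)$. So the output is
\[
\frac\xi T\Big(V(ZZ^\top)^{-1/2}Z+O(\xi)\Big).
\]
The leading matrix is a partial isometry of rank $T-1$, so the stable rank tends to $T-1$. Since $F^\top V=N$ is invertible, the output again satisfies the rank assumption for small $\xi$. Now repeat the construction layer by layer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:online}]
Let $Y'_\ell$ consist of the first $T'=\lceil(1-\delta)T\rceil$ rows of $Y_\ell$. For small $\delta$, the depth $(1+\varepsilon)\ell_c$ is at least $1+\varepsilon/2$ times the critical depth for $T'$ tokens. By Theorem~\ref{thm:rec} and \eqref{eq:trace}, w.o.p.\ each $\ell$ in the stated range admits $P\ge0$ with $\|PY'_\ell\|=1$ and $\|PY'_\ell\|_F^2\ge cT$.

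Let $P'$ consist of the $T-T'$ rows of $P$ that give the longest rows of $PY'_\ell$, and set
\[
A_\ell=\begin{pmatrix}I/\|Y'_\ell\|&0\\P'&0\end{pmatrix}.
\]
Then $A_\ell\cdots A_1$ is a positive multiple of $A_\ell$. The matrix $A_\ell K_\ell A_\ell^\top$ has norm at most $2$ and trace at least $c'T$. By Cauchy--Schwarz, its stable rank is at least $c'^2T/4$.
\end{proof}

\subsection{Lemmas}\label{sec:lemmas}

\begin{lemma}[Random subspaces]\label{lem:sub}
Fix $\delta\in(0,\frac12)$, and let $E\subset\R^T$ be a uniformly random subspace of a given dimension. The following hold w.o.p.
\begin{enumerate}
\item[(a)] If $\dim E\le(\frac12-\delta)T$, then $\dist(u,E)\ge c\|u\|$ for all $u\ge0$.
\item[(b)] In the same case, $E^\perp$ contains a probability vector $v$ with $\min_iv_i\ge c/T$ and $\|v\|^2\le C/T$.
\item[(c)] If $\dim E\le(1-\delta)T$, then $\|x\|^2\le C\big(\dist(x,E)^2+\|x\|_1^2/T\big)$ for all $x$.
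\end{enumerate}
\end{lemma}

\begin{proof}
For a closed subset $S$ of the unit sphere, let $w(S)=\E\max_{x\in S}\langle g,x\rangle$ with $g$ standard Gaussian. Gordon's theorem \cite{G88} states that if $\Delta=\sqrt{k-1}-w(S)>0$, then a uniform subspace of codimension $k$ meets $S$ with probability at most $\frac72e^{-\Delta^2/18}$. The $2c$-neighbourhood of $S$ in the sphere has width at most $w(S)+2c\sqrt T$. So if $\Delta/\sqrt T$ is bounded away from zero, then w.o.p.\ $\dist(x,E)\ge c$ on $S$.

The non-negative part of the sphere has width at most $\E\|g_+\|\le\sqrt{T/2}$. This gives (a).

For (c), take $S=\{x:\|x\|=1,\ \|x\|_1\le a\sqrt T\}$. For every $t>0$,
\[
w(S)\le\sqrt T\Big(ta+\big(\E(|g_1|-t)_+^2\big)^{1/2}\Big).
\]
This is below $\frac12\sqrt{\delta T}$ for large $t$ and small $a$, so (c) holds on $S$. Unit vectors outside $S$ satisfy (c) with $C=a^{-2}$.

For (b), note that (a) gives $|\langle x,u\rangle|\le\sqrt{1-c^2}\,\|x\|\|u\|$ for $x\in E$ and $u\ge0$. Taking $u=x_-$ shows that $\|x_+\|\ge c\|x\|$ on $E$. The projection of $\{u\ge0:\|u\|\le1\}$ onto $E$ is convex and compact, with support function $\|x_+\|$. It therefore contains the ball of radius $c$ in $E$. So there is $u\ge0$ with $\|u\|\le\sqrt T/c$ and $\one+u\in E^\perp$. Take the shortest such $u$, and put $v=(\one+u)/\|\one+u\|_1$. The denominator lies between $T$ and $(1+1/c)T$.
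\end{proof}

\begin{lemma}[Bulk]\label{lem:bulk}
Fix $\delta,\eta>0$. Uniformly in $\ell\ge1$, w.o.p.,
\[
\big|\log\lambda_k-\ell\log(1-k/d)\big|\le\eta\ell+C\qquad\text{for all }\ \delta T\le k\le(1-\delta)T.
\]
If instead $T\le d$ are fixed and $\ell\to\infty$, then $\lambda_{k+1}/\lambda_k\to0$ in probability for each $k<T$.
\end{lemma}

\begin{proof}
By rotation invariance and Gram--Schmidt, a principal $k\times k$ minor of $K$ is distributed as $\prod_{t=1}^\ell\prod_{i=0}^{k-1}(\chi^2_{d-i}/d)$, with independent factors. The product $\lambda_1\cdots\lambda_k$ is at least any one such minor. It is at most their sum, which has at most $2^T$ terms. For fixed $T$ and $d$, the law of large numbers now gives $\ell^{-1}\log\lambda_k\to\E\log(\chi^2_{d-k+1}/d)$. This limit is strictly decreasing in $k$, which proves the second claim.

For the first claim, apply Markov's inequality with $\E\chi^2_n=n$ and $\E(1/\chi_n^2)=1/(n-2)$. For $k\le(1-\delta/2)T$, with probability at least $1-2e^{-T}$,
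\[
\ell\sum_{i=0}^{k-1}\log\frac{d-i-2}{d}-T\le\sum_{i=1}^k\log\lambda_i\le\ell\sum_{i=0}^{k-1}\log\frac{d-i}{d}+2T .
\]
The two bounds differ by $O(T+\ell)$. Let $h=\lfloor aT\rfloor$ with $a<\delta/2$. The number $\log\lambda_k$ lies between the averages of $\log\lambda_i$ over $(k,k+h]$ and over $(k-h,k]$. Subtracting the bounds at $k$ and $k\pm h$ therefore gives
\[
\log\lambda_k=\ell\log(1-k/d)+O\big(a\ell+1/a+\ell/(aT)\big),
\]
with a constant depending only on $\delta$. Now take $a$ small.
\end{proof}

\begin{lemma}[Quantitative freeness]\label{lem:free}
Fix $j$. Let $Q$ be symmetric and $D_1,\dots,D_j$ diagonal, all deterministic and of norm at most $\beta$. Let $Z=\tau(QUD_1U^\top\cdots QUD_jU^\top)$ with $U$ Haar orthogonal. Let $Z_{\mathrm{free}}$ be the same mixed moment when $Q$ is free from $(D_1,\dots,D_j)$. Then for $t>0$,
\[
\Prob\big(|Z-Z_{\mathrm{free}}|>C\beta^{2j}/T+t\big)\le2\exp(-cT^2t^2/\beta^{4j}).
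\]
\end{lemma}

\begin{proof}
This combines two standard facts. First, the orthogonal Weingarten expansion \cite{CS} gives $\E Z=Z_{\mathrm{free}}+O(\beta^{2j}/T)$. Second, a function on $SO(T)$ with Frobenius Lipschitz constant $\Lambda$ deviates from its mean by $t$ with probability at most $2e^{-cTt^2/\Lambda^2}$ \cite[Chapter~5]{Mec}. Here $\Lambda\le2j\beta^{2j}/\sqrt T$. Changing the sign of a column of $U$ does not change $Z$, so we may draw $U$ from $SO(T)$.
\end{proof}

\begin{lemma}[Edge]\label{lem:edge}
Fix $C_0,\eta>0$. Uniformly in $1\le\ell\le C_0\log T$, w.o.p.,
\[
\tau(K)=1+O(T^{-1/4}),\qquad\tau(K^2)=1+\gamma\ell+O(T^{-1/4}),\qquad\lambda_1\le(1+\eta)b_\ell,
\]
and at least $cT/b_\ell$ eigenvalues exceed $(1-\eta)b_\ell$. In particular, $\sr(K)=(1+o(1))\rho_\ell T$.
\end{lemma}

\begin{proof}
\emph{The largest eigenvalue.} Let $w_*$ attain the minimum in \eqref{eq:b}, and put $\theta=\gamma w_*$. Since $1/w_*\le b_\ell$, we have $\theta\ge c/\log T$. Let $D=(I+e_1e_1^\top/\theta)^{1/2}\in\R^{d\times d}$.

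We use the following comparison \cite{G85}. For a standard Gaussian matrix $G$, independent standard Gaussian vectors $g,h$, compact sets $\mathcal X,\mathcal Y$ containing $0$, and $q\ge1$,
\[
\Big\|\sup_{x\in\mathcal X,\,y\in\mathcal Y}x^\top Gy\Big\|_{L^q}\le\Big\|\sup_{x\in\mathcal X,\,y\in\mathcal Y}\big(\|x\|\langle h,y\rangle+\|y\|\langle g,x\rangle\big)\Big\|_{L^q}.
\]
It follows from Slepian's lemma after adding $\xi\|x\|\|y\|$ on the left, with $\xi\sim\mathcal N(0,1)$, and from Jensen's inequality in $\xi$.

For $t\ge2$, take $G=W_t$, and let $\mathcal X,\mathcal Y$ be the images of unit balls under $Y_{t-1}^\top$ and $D$. The supremum on the left is then $\sqrt d\,\|Y_tD\|$. With $\hat g=g/\|g\|$, Cauchy--Schwarz bounds the expression on the right by
\begin{equation}\label{eq:cs}
\big(\|x\|^2+\langle\hat g,x\rangle^2/\theta\big)^{1/2}\big(\langle h,y\rangle^2+\theta\|g\|^2\|y\|^2\big)^{1/2}.
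\end{equation}
By right rotation invariance of $Y_{t-1}$, the supremum of the first factor is distributed as $\|Y_{t-1}D\|$. The supremum of the second is independent of it, and equals
\[
\big\|Dhh^\top D+\|g\|^2(\theta I+e_1e_1^\top)\big\|^{1/2}\le\sqrt{1+\theta}\,\Big(\max\{\|g\|,\|h\|\}+|h_1|/\sqrt\theta\Big).
\]
For this bound we split off the $e_1$-component of $Dh$. By Gaussian concentration, the $L^q$ norm of the right side is at most $\sqrt d\,\zeta$, where $\zeta=\sqrt{1+\theta}\,(1+C\sqrt{q\log T/d})$. So each layer multiplies the $L^q$ norm of $\|Y_tD\|$ by at most $\zeta$.

For $t=1$, take $G=X_0W_1$, let $\mathcal X$ be the unit ball of $\R^T$, and use \eqref{eq:cs} with $w_*$ in place of $\theta$. The first factor is at most $\sqrt{1+1/w_*}$. The second is bounded as before, with $\|g\|/\sqrt\gamma$ in place of $\|g\|$. Since $D\succeq I$, we obtain
\[
\big(\E\|Y_\ell\|^q\big)^{1/q}\le\sqrt{b_\ell}\,\big(1+C\sqrt{q\log T/d}\big)^\ell .
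\]
Markov's inequality with $q=\sqrt d$ gives the bound on $\lambda_1$.

\emph{Moments.} Given $K_{t-1}$, the matrix $K_t$ is distributed as $K_{t-1}^{1/2}SK_{t-1}^{1/2}$, where $S=GG^\top/d$ and $G$ is standard Gaussian of size $T\times d$. The matrix $S$ has Haar eigenvectors. W.o.p.\ $\|S\|\le5$, and each fixed moment of $S$ is within $T^{-1/2}$ of that of the Marchenko--Pastur law $\mathrm{MP}_\gamma$. Also $\|K_{t-1}\|=O(\log T)$. By Lemma~\ref{lem:free}, for each fixed $j$, w.o.p.
\[
\tau(K_t^j)=\tau(K_{t-1}^j)+\Phi_j\big(\tau(K_{t-1}),\dots,\tau(K_{t-1}^{j-1})\big)+O(T^{-1/3}).
\]
Here $\Phi_j$ is the polynomial for which the moments of $\mathrm{MP}_\gamma^{\boxtimes t}$ obey this recursion exactly. The system is triangular, all its terms are polylogarithmic, and there are $O(\log T)$ steps. By induction on $j$, the errors grow by at most a polylogarithmic factor. So $\tau(K_\ell^j)=m_j+O(T^{-1/4})$, where $m_j$ is the $j$-th moment of $\mathrm{MP}_\gamma^{\boxtimes\ell}$.

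This law has $S$-transform $(1+\gamma w)^{-\ell}$ (see \cite{MS}). By Lagrange inversion,
\[
m_j=\frac1j[w^{j-1}]f(w)^j,\qquad f(w)=(1+w)(1+\gamma w)^\ell .
\]
In particular, $m_1=1$ and $m_2=1+\gamma\ell$.

\emph{Eigenvalues near the edge.} The function $z\mapsto(f(w_*z)/f(w_*))^k$ is the generating function of a sum $N$ of independent Bernoulli variables. Its mean is $k$, because $w_*$ minimises $f(w)/w$. An integer mean of such a sum is a mode \cite{Dar}. As $\Prob(N<2k)\ge\frac12$, we get $\Prob(N=k)\ge1/(4k)$. Hence
\[
m_{k+1}\ge\frac{[w^k]f(w)^k}{k+1}=\frac{b_\ell^k\,\Prob(N=k)}{k+1}\ge\frac{b_\ell^k}{4k(k+1)}.
\]
We may assume $\eta<1$. If $n$ eigenvalues exceed $(1-\eta)b_\ell$, then
\[
\tau(K^{k+1})\le(1-\eta)^kb_\ell^k\,\tau(K)+\frac nT(2b_\ell)^{k+1}.
\]
Fixing $k$ with $(1-\eta)^k\le1/(16k(k+1))$ gives $n\ge cT/b_\ell$.
\end{proof}

\begin{lemma}[The cost of positivity]\label{lem:pos}
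Fix $\delta\in(0,\frac12)$, and let $n=\lceil(\frac12+\delta)T\rceil$ and $n'=\lceil\delta T\rceil$. Uniformly in $\ell\ge1$, w.o.p.\ every admissible $P$ satisfies
\[
\sum_i\|P_{i\cdot}\|_1^2\le\frac{CT}{\lambda_n},\qquad\|P\|_F^2\le C\Big(\frac T{\lambda_{n'}}+\frac1{\lambda_n}\Big).
\]
\end{lemma}

\begin{proof}
Let $V_k=\spn(u_{k+1},\dots,u_T)$, so that $x^\top Kx\ge\lambda_k\dist(x,V_k)^2$. As $P\ge0$, there is a unit vector $u\ge0$ with $\|P^\top u\|=\|P\|$. The vector $P^\top u$ is non-negative, so Lemma~\ref{lem:sub}(a) gives
\[
1\ge u^\top PKP^\top u\ge c^2\lambda_n\|P\|^2 .
\]
The first claim follows, because $\sum_i\|P_{i\cdot}\|_1^2=\|P\one\|^2\le T\|P\|^2$.

Each row $x^\top$ of $P$ has $x^\top Kx\le1$, hence $\dist(x,V_{n'})^2\le1/\lambda_{n'}$. Summing Lemma~\ref{lem:sub}(c) over the rows gives the second claim.
\end{proof}

\begin{lemma}[Stochastic completion]\label{lem:stoch}
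Let $v$ be a probability vector with entries at least $c/T$. Let $\Gamma\in\R^{k\times T}$ satisfy $k<T$, $\Gamma\one=0$ and $\|\Gamma\|\le1$. For large $T$, there is a centred frame $F$ such that $\one v^\top+\kappa F\Gamma$ is row-stochastic.
\end{lemma}

\begin{proof}
The rows sum to one for every $F$. If $F$ is uniformly random, each column of $F\Gamma$ is uniform on a sphere of radius at most $1$ in $\one^\perp$. By concentration on the sphere and a union bound, some $F$ has $\max_{i,j}|(F\Gamma)_{ij}|\le C\sqrt{\log T/T}$. The entries of $\kappa F\Gamma$ are then $o(1/T)$.
\end{proof}

\begin{lemma}[A probability vector damped by every layer]\label{lem:slow}
Fix $\delta\in(0,\frac12)$ and let $L\le T^{O(1)}$. W.o.p.\ there is a probability vector $v$, with entries at least $c/T$, such that
\[
T\|Y_\ell^\top v\|^2\le C(1-\gamma/2+2\delta)^\ell\qquad\text{for all }\ell\le L.
\]
\end{lemma}

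\begin{proof}
We use a finite-depth version of the Oseledets filtration. Let $r=\lfloor(\frac12-\delta)T\rfloor$. Fix an $r$-dimensional subspace $E_L\subset\R^d$, and put $E_{\ell-1}=W_\ell E_\ell$ for $\ell=L,\dots,1$. Let the columns of $O_\ell$ be an orthonormal basis of $E_\ell^\perp$, chosen as a function of $E_\ell$. Put $G_\ell=O_{\ell-1}^\top W_\ell O_\ell$.

Given $W_{\ell+1},\dots,W_L$, the restrictions of $W_\ell$ to $E_\ell$ and to $E_\ell^\perp$ are independent standard Gaussian maps. The first one determines $E_{\ell-1}$. So, conditionally, $E_{\ell-1}$ is uniform, and $G_\ell$ is an independent standard Gaussian matrix of size $(d-r)\times(d-r)$. It follows that $E_0,G_1,\dots,G_L$ are independent.

The space $X_0E_0$ is a uniform $r$-dimensional subspace of $\R^T$. Take $v\perp X_0E_0$ from Lemma~\ref{lem:sub}(b). This $v$ depends only on $E_0$. Let $x_\ell=Y_\ell^\top v$, with $Y_0=X_0$. Then $\|x_0\|^2\le C/T$ and, by induction, $x_\ell\perp E_\ell$. Consequently,
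\[
O_\ell^\top x_\ell=d^{-1/2}\,G_\ell^\top O_{\ell-1}^\top x_{\ell-1}.
\]
Each ratio $\|x_\ell\|^2/\|x_{\ell-1}\|^2$ is therefore distributed as $\chi^2_{d-r}/d$. It exceeds $1-\gamma/2+2\delta$ with probability at most $e^{-cT}$. A union bound over $\ell\le L$ completes the proof.
\end{proof}

\end{document}
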